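# The Decidability of Learning Weak Constraints in Answer Set Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning from Ordered Answer Sets is a framework of inductive logic programming in which preferences are learned as weak constraints. For propositional tasks, ordering examples are known not to raise the complexity of deciding whether a solution exists. We study function-free tasks whose search space is given by mode declarations, with no bound on the length of a rule. Without ordering examples, the existence of a solution is decidable. We prove that with them it is undecidable, for every non-empty finite set of positive weights. This holds for a fixed bias of unary predicates, fully specified examples, and ground background knowledge without weak constraints.

We also classify the *tagged* version of the framework, in which learned constraints carry identifiers and may be repeated. It is decidable if weights of both signs are allowed, or if the bias includes inequality. With weights of one sign and no inequality, it is undecidable as soon as the background knowledge may contain one weak constraint. With weights of one sign and no background weak constraints, we give a geometric condition that is necessary and sufficient for a solution to exist. Deciding this case is Turing equivalent to deciding whether a matrix of logarithms of rationals is singular, and so is possible under Schanuel's conjecture.

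**Keywords:** Non-monotonic Inductive Logic Programming, Preference Learning, Answer Set Programming, Undecidability

## 1 Introduction

A central problem of preference learning is to explain a set of pairwise comparisons by a model that people can read. In Answer Set Programming (ASP), such a model is a set of *weak constraints*, each of which charges an answer set for every occurrence of some pattern. Law, Russo and Broda (2015) brought this problem into Inductive Logic Programming (ILP) with *Learning from Ordered Answer Sets* ($ILP_{LOAS}$). This framework adds ordering examples to their earlier framework $ILP_{LAS}$ (Law et al. 2014).

Their theoretical results address two questions: when does a task have a solution, and is learning preferences harder than learning rules? For the first, they give necessary conditions and different sufficient conditions, the latter for an unrestricted search space. For the second, they show that the existence of a solution is $NP^{NP}$-complete in both frameworks. These results concern propositional tasks. The framework itself is first-order, and its mode declarations describe infinitely many rules. The ILASP2 system searches a finite part of this space. When it finds nothing, the user cannot tell whether longer rules would help.

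In this paper, we address both questions for function-free tasks with the whole search space. Here the two frameworks separate: $ILP_{LAS}$ is decidable and $ILP_{LOAS}$ is not. In particular, there is no computable bound on the length of the hypotheses that a complete learner must try. The tasks in our proof have explicitly listed answer sets, and their hypotheses only count objects with unary properties.

We then determine what causes the undecidability. For this we use *tagged* search spaces, in which each learned constraint has its own identifier and a body may be used more than once. The status of deciding whether a tagged task has a solution is as follows.

| Bias | No weak constraints in the background | Weak constraints allowed in the background |
|---|---|---|
| Weights of both signs, or inequality available | decidable | decidable |
| Weights of one sign, in general | Turing equivalent to singularity of matrices of logarithms | r.e.-complete |

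Without tags, which is the original definition, both entries of the last row become r.e.-complete. The first column rests on an exact description of the orderings that weak constraints can express. We illustrate it with a simplified form of the interview scheduling problem of Law et al. (2015).

Section 2 fixes the setting. Section 3 gives the necessary and sufficient conditions, Section 4 the decision procedures and Section 5 the undecidability result. Sections 6 and 7 discuss related work and the questions left open. The proofs are in the appendices.

## 2 Background

Programs are finite sets of safe normal rules, choice rules, hard constraints and weak constraints, without function symbols or arithmetic. A rule is *safe* if each of its variables occurs in a positive body literal. We write $\mathbb N=\{0,1,2,\ldots\}$.

A weak constraint has the form ${:\sim}\ F.\,[w@l,t_1,\ldots,t_n]$, where the body $F$ is a conjunction of literals. An interpretation $A$ *produces* the tuple $(w,l,t_1,\ldots,t_n)$ of every ground instance whose body it satisfies. The *cost* of $A$ at level $l$ is the sum of the weights of the distinct tuples of level $l$ that it produces. $A$ *dominates* $A'$ if its cost is smaller at the highest level where their costs differ. Weak constraints have no effect on which interpretations are answer sets.

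A *mode declaration* is an atom whose arguments are the placeholders $v$ and $c$. These stand for variables and for constants respectively. Constants are taken from the set $D$ of those occurring in atoms of the background knowledge or the examples. We write $d=|D|$ and assume $d\ge1$.

A *mode bias* $M=\langle M_h,M_b,M_o,M_w,l_{max}\rangle$ consists of three finite sets of declarations, a finite set $M_w$ of integers and a positive integer $l_{max}$. Its search space $S_M$ contains:

- the safe normal rules, choice rules and hard constraints with head atoms from $M_h$ and body atoms from $M_b$;
- the safe weak constraints with a non-empty body over $M_o$, a weight in $M_w$ and a level in $[0,l_{max})$, whose terms $t_1,\ldots,t_n$ list the terms of the body.

Any body atom may be negated, and bodies may have any length. We call $M_w$ *mixed* if it has both a positive and a negative member. We call it *one-signed* if it has a non-zero member and is not mixed.

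This is the search space of Law et al. (2015, Definition 2), and we call it *untagged*. In it, a tuple produced by two constraints is charged only once. Such interference is avoided by appending an identifier to each tuple, as in the appendix of that paper. In the *tagged* search space, each weak constraint of a hypothesis ends in its own fresh identifier, and the same body may occur with several identifiers.

A *partial interpretation* is a pair $\langle e^{inc},e^{exc}\rangle$ of sets of ground atoms. An interpretation *extends* it if it contains $e^{inc}$ and is disjoint from $e^{exc}$. It is *full* if it decides every atom.

**Definition 1** (Law et al. 2015). An $ILP_{LOAS}$ *task* is a tuple $T=\langle B,S_M,E^+,E^-,O^b,O^c\rangle$. Here $B$ is a program, $E^+$ and $E^-$ are finite sets of partial interpretations, and $O^b,O^c\subseteq E^+\times E^+$. A finite set $H\subseteq S_M$ is a *solution* if the answer sets of $B\cup H$ meet three conditions.

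1. Each member of $E^+$, and no member of $E^-$, is extended by an answer set.
2. For each *brave* ordering in $O^b$, some pair $(A,A')$ of answer sets extending it has $A$ dominating $A'$.
3. For each *cautious* ordering in $O^c$, every pair $(A,A')$ of answer sets extending it has $A$ dominating $A'$.

$T$ is *satisfiable* if it has a solution. It is an $ILP_{LAS}$ task if $O^b=O^c=\emptyset$.

**Example 1.** Suppose that there are $m$ courses. A point $\xi\in\mathbb N^m$ describes a timetable with $\xi_i$ interviews for course $i$. For a finite set $\Xi$ of points, let $B_\Xi$ be the ground program

$$1\{\mathtt{sel}_\xi:\xi\in\Xi\}1,\qquad \mathtt{course}_i(c_{i,j})\leftarrow \mathtt{sel}_\xi\quad(\xi\in\Xi,\ 1\le i\le m,\ 1\le j\le \xi_i).$$

It has one answer set $A_\xi$ for each $\xi\in\Xi$. A *timetable task* has background knowledge $B_\Xi$, with $M_h=M_b=\emptyset$ and $M_o=\{\mathtt{course}_i(v):1\le i\le m\}$. Each $A_\xi$ is a full positive example, and there are no negative examples. Brave and cautious orderings coincide in such tasks.

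## 3 Realising Ordering Examples

We first separate the learning of weak constraints from the rest of the task.

**Definition 2.** Let $H'\subseteq S_M$ be a finite set without weak constraints that meets condition 1 of Definition 1. Collect one pair of answer sets of $B\cup H'$ extending each brave ordering, and all pairs extending each cautious ordering. Any set $R$ obtained in this way is a *comparison set* of $T$.

$R$ is *realisable* if some finite set of weak constraints from $S_M$, together with those of $B$, makes $A$ dominate $A'$ for all $(A,A')\in R$.

A task is therefore satisfiable exactly when one of its comparison sets is realisable.

**Proposition 1.** *The finite list of comparison sets of a task is computable. In particular, satisfiability of $ILP_{LAS}$ tasks is decidable.*

The reason is that an ordinary rule can be replaced by its instances with at most $d$ variables. A weak constraint cannot, because the number of its matches matters.

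Filling the $c$ placeholders of a declaration in $M_o$ with constants gives a relation symbol, whose arguments are the $v$ placeholders. Let $\sigma$ be the finite set of these symbols. The *view* of an interpretation is the $\sigma$-structure it induces on the constants that are arguments of its true $\sigma$-atoms. Learned weak constraints see only the view, so we use an interpretation and its view interchangeably when discussing them.

Two elements of a structure are *twins* if replacing one by the other at a single position never changes the truth of an atom. This is an equivalence relation, and the truth of an atom depends only on the classes of its arguments. A *shape* is a structure $C$ on $\{1,\ldots,m\}$, with $m\ge0$, that has no distinct twins and in which every element occurs in a true atom.

For $b\in\mathbb N^m$, the structure $C[b]$ has $b_i$ copies of each element $i$. An atom is true in $C[b]$ when the corresponding atom is true in $C$. Taking the quotient by twins shows that every view is isomorphic to some $C[b]$, with $C$ a shape and all $b_i\ge1$.

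**Definition 3.** An *occurrence* of a shape $C$ in a view $U$ is a tuple $(S_1,\ldots,S_m)$ of non-empty sets of elements of $U$ such that

$$U\models r(u_1,\ldots,u_n)\iff C\models r(i_1,\ldots,i_n)$$

for every $r\in\sigma$ of arity $n\ge0$, all $i_1,\ldots,i_n$ and all $u_j\in S_{i_j}$. Its *size vector* is $(|S_1|,\ldots,|S_m|)$.

A view $V\cong C[b]$ is *covered* by a set $\mathcal U$ of views if there are occurrences of $C$ in members of $\mathcal U$, with size vectors $a^1,\ldots,a^s$, and reals $\lambda_j\ge0$ with sum 1, such that

$$b_i\le\prod_{j=1}^s (a^j_i)^{\lambda_j}\qquad(1\le i\le m).$$

In words, $V$ is covered if it lies below a weighted geometric mean of parts of other views that have the same shape as $V$. We write $\mathit{first}(R)$ for the set of first components of the pairs in $R$.

**Theorem 1.** *Let $R$ be a comparison set of a tagged task whose background knowledge has no weak constraints.*

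1. *Suppose that $M_w$ has a positive member and no negative member. Then $R$ is realisable if and only if every non-empty $R'\subseteq R$ contains a pair $(U,V)$ such that $V$ is not covered by $\mathit{first}(R')$.*
2. *Suppose that $M_w$ is mixed. Then $R$ is realisable if and only if it has no directed cycle after isomorphic views are identified.*

The case of negative weights follows from part 1 by reversing all pairs.

**Example 2.** An academic prefers each of the timetables $(1,4)$ and $(4,1)$ to $(2,2)$. Either preference alone is explained by charging for the interviews of one course, and the two form no cycle. However, $(2,2)$ is the geometric mean of $(1,4)$ and $(4,1)$. So no hypothesis with positive weights explains both, whatever its length.

If $(2,2)$ is replaced by $(3,2)$, the body $\mathtt{course}_1(X),\mathtt{course}_2(Y)$ suffices. The original preferences can be explained with a negative weight, by giving each interview the weight $-1$.

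**Corollary 1.** *In part 1 of Theorem 1, suppose that no view has distinct twins. Then $R$ is realisable if and only if there is no cyclic sequence of pairs $(U_i,V_i)\in R$ in which each $V_i$ is isomorphic to an induced substructure of $U_{i+1}$.*

## 4 Algorithms

We say that a task *has inequality* if $M_o$ contains $\mathtt{neq}(v,v)$, $B$ contains the facts $\mathtt{neq}(a,b)$ for all distinct $a,b\in D$, and $\mathtt{neq}$ occurs neither in any other head of $B$ nor in $M_h$.

**Theorem 2.** *Satisfiability is decidable for tagged tasks that have mixed weights or have inequality, with arbitrary weak constraints in $B$. If such a task is satisfiable, it has a solution whose weak constraints each have at most $d^2$ variables. With inequality, $d$ variables suffice.*

For the tasks in part 1 of Theorem 1, that theorem gives the following procedure.

**Algorithm 1**

    procedure SATISFIABLE(T)
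        for each comparison set R of T do
            while some (U,V) in R has V not covered by first(R) do
                remove (U,V) from R
            if R is empty then return true
        return false

Each covering test is a linear program whose coefficients are logarithms of rationals. To solve it exactly, one must recognise when certain determinants vanish.

**Definition 4.** LOGSING is the following problem: given a square matrix $(q_{ij})$ of positive rationals, decide whether the real matrix $(\log q_{ij})$ is singular.

Schanuel's conjecture implies that the logarithms of the primes are algebraically independent (see Dasgupta 2023). The determinant of $(\log q_{ij})$ is a computable integer polynomial in these logarithms. Under the conjecture it vanishes only if that polynomial is zero, so LOGSING is decidable. We know of no unconditional algorithm, even for $2\times2$ matrices, where the four exponentials conjecture would provide one. The next theorem shows that no decision procedure for our tasks can avoid this problem.

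**Theorem 3.** *Fix a one-signed $M_w$. Satisfiability of tagged tasks with weights $M_w$ and no weak constraints in $B$ is Turing equivalent to* LOGSING. *This remains true for timetable tasks, with the number of courses part of the input. In particular, the problem is decidable if Schanuel's conjecture holds.*

## 5 Undecidability

Satisfiability is recursively enumerable (r.e.), since hypotheses can be listed and checked one by one. Our main result is that it is complete for this class.

**Theorem 4.** *Let $M_w$ be any finite one-signed set of weights. There is a number $m$ such that satisfiability is r.e.-complete for each of the following classes.*

1. *Untagged timetable tasks with $m$ courses, weights $M_w$ and $l_{max}=1$. These have no weak constraints in $B$.*
2. *Tasks with weights $M_w$, full examples, $M_h=M_b=\emptyset$, and a ground $B$ containing exactly one weak constraint. This holds with or without tags and for every fixed $l_{max}$. The set $M_o$ may be fixed to be either $m$ unary declarations or the single declaration $\mathtt{assign}(v,v)$.*

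**Corollary 2.** *In none of these classes is there a computable function of the task that bounds the length of a shortest solution of every satisfiable task.*

Indeed, up to renaming there are finitely many hypotheses of any given length, so such a bound would decide satisfiability.

We give the intuition for Theorem 4 here. The cost of $A_\xi$ is the value at $\xi$ of an unknown polynomial with natural coefficients, and ordering examples compare its values at finitely many points. Such comparisons cannot express addition, since squaring the polynomial preserves all of them.

One absolute bound on a cost changes this. It forces part of the polynomial to consist of exactly two monomials. Their values form a scale against which arbitrarily large costs can be measured exactly. We can then impose linear equations on the values of several unknown polynomials. A carrying argument turns these equations into an identity of polynomials, and the identity describes a halting computation.

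In part 2, the absolute bound comes from the background knowledge. In part 1, it comes from the fact that an untagged tuple can be charged each weight only once.

## 6 Related Work

The closest results are those of Law et al. (2015) and their later study of complexity and generality (Law et al. 2018). The complexity results there concern propositional tasks. Theorem 4 does not conflict with the soundness and completeness of ILASP2, which are conditional on termination. Classical undecidability results relevant to ILP, such as that for Horn clause implication (Marcinkowski and Pacholski 1992), use function symbols. Every program considered here has a finite grounding.

A sum of tagged constraints of weight 1 is a union of conjunctive queries with negation, under bag semantics. Barceló, Lanzinger and Romero (2026) show that fitting conjunctive queries and their unions under bag semantics is decidable, and they determine its complexity. Their examples prescribe a count or a lower bound on it, whereas an ordering example compares two unknown counts.

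Bag containment is undecidable for unions of conjunctive queries (Ioannidis and Ramakrishnan 1995), and recent preprints extend this to single queries (arXiv:2612.24918, arXiv:2612.33121). There the queries are given and the structures vary. Here the structures are given and the queries are unknown.

Narendran (1996) proved that linear equations over polynomial semirings are undecidable. Those equations are identities of polynomials, while our tasks see only the order of finitely many values. Our arithmetic coding of machines follows Minsky (1967) and Conway (1972). Lemma 3 is a form of the folklore observation that two suitable values determine a polynomial with natural coefficients.

Part 2 of Theorem 1 is essentially a consequence of Lovász's (1967) theorem that homomorphism counts determine a structure. The elimination condition in part 1 is analogous to the revealed preference conditions of Afriat (1967) and of Richter and Wong (2004). Comparing sums of monomials through convex hulls goes back to Muirhead and Rado (Rado 1952). Schanuel's conjecture has been used to decide related comparisons for weighted automata (Daviaud et al. 2018; Chistikov et al. 2020).

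## 7 Conclusion and Future Work

We have shown that, for function-free tasks with unbounded mode-declared search spaces, ordering examples turn a decidable learning problem into an undecidable one. For tagged tasks, decidability returns when the bias is enlarged by weights of the opposite sign or by inequality. In both cases a learner can bound the number of variables without losing satisfiability. For tagged tasks without background preferences, we have described exactly which orderings can be expressed.

Two questions remain. Our results do not settle untagged tasks with mixed weights, where each tuple can be charged only a bounded amount. We have also not tried to minimise the number of unary predicates in Theorem 4.

## References

Afriat, S. N. 1967. The construction of utility functions from expenditure data. *International Economic Review* 8, 67–77.

Barceló, P., Lanzinger, M. and Romero, M. 2026. Fitting conjunctive queries under bag semantics. arXiv:2612.30514.

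Chistikov, D., Kiefer, S., Murawski, A. S. and Purser, D. 2020. The big-O problem. arXiv:2007.07694.

Conway, J. H. 1972. Unpredictable iterations. In *Proceedings of the Number Theory Conference*, Boulder, 49–52.

Dasgupta, S. 2023. Ranks of matrices of logarithms of algebraic numbers I: the theorems of Baker and Waldschmidt–Masser. arXiv:2303.02037.

Daviaud, L., Jurdziński, M., Lazić, R., Mazowiecki, F., Pérez, G. A. and Worrell, J. 2018. When is containment decidable for probabilistic automata? arXiv:1804.09077.

*Diophantus strikes back: undecidability of bag containment.* 2026. arXiv:2612.33121.

Ioannidis, Y. E. and Ramakrishnan, R. 1995. Containment of conjunctive queries: beyond relations as sets. *ACM Transactions on Database Systems* 20, 288–324.

Law, M., Russo, A. and Broda, K. 2014. Inductive learning of answer set programs. In *JELIA 2014*.

Law, M., Russo, A. and Broda, K. 2015. Learning weak constraints in answer set programming. *Theory and Practice of Logic Programming* 15, 511–525.

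Law, M., Russo, A. and Broda, K. 2018. The complexity and generality of learning answer set programs. *Artificial Intelligence* 259, 110–146.

Lovász, L. 1967. Operations with structures. *Acta Mathematica Academiae Scientiarum Hungaricae* 18, 321–328.

Marcinkowski, J. and Pacholski, L. 1992. Undecidability of the Horn-clause implication problem. In *FOCS 1992*.

Minsky, M. 1967. *Computation: Finite and Infinite Machines*. Prentice-Hall.

Narendran, P. 1996. Solving linear equations over polynomial semirings. In *LICS 1996*.

Rado, R. 1952. An inequality. *Journal of the London Mathematical Society* 27, 1–6.

Richter, M. K. and Wong, K.-C. 2004. Concave utility on finite sets. *Journal of Economic Theory* 115, 341–357.

Schrijver, A. 1986. *Theory of Linear and Integer Programming*. Wiley.

*Undecidability of bag query containment and unconditional linear information inequalities.* 2026. arXiv:2612.24918.

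## Appendix A: Proofs for Section 3

**Proof of Proposition 1.** Fix variables $X_1,\ldots,X_d$. Given a rule of $S_M$ that is not a weak constraint, map its variables into these in all possible ways. The resulting rules are safe and compatible with the bias. Together they have the same ground instances as the original rule.

Delete repeated body literals and repeated head atoms. If a choice head now has $k$ atoms and a lower bound above $k$, replace the rule by the hard constraint with the same body. Otherwise, reduce its upper bound to at most $k$. These steps preserve answer sets.

The resulting rules lie in a finite, computable subset of $S_M$. It therefore suffices to let $H'$ in Definition 2 range over the subsets of this set, and to compute the answer sets of each $B\cup H'$. An $ILP_{LAS}$ task is satisfiable exactly when it has a comparison set. ∎

For a safe body $F$ and a structure $U$, let $n_F(U)$ be the number of assignments satisfying $F$ in $U$. A tagged constraint with body $F$ and weight $w$ contributes $w\,n_F(U)$ to its level. A *penalty function* is a finite combination of counts $n_F$ with coefficients in $\mathbb N$. We admit the empty body, with count 1, since constants can be dropped without affecting any comparison.

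Counts do not increase on passing to an induced substructure. A product of counts is again a count, obtained by joining the bodies with disjoint variables. For vectors $a$ and $k$ we write $a^k=\prod_i a_i^{k_i}$.

The sets $S_i$ of an occurrence of $C$ are pairwise disjoint, since an element of $S_i\cap S_j$ would make $i$ and $j$ twins in $C$. An occurrence with size vector $a$ therefore induces a copy of $C[a]$.

The *diagram* $\Delta(X)$ of a structure $X$ is the body that has one variable for each element, and lists all true atoms and the negations of all false atoms. If $C$ is a shape and all $k_i\ge1$, then $\Delta(C[k])$ is safe. Given an assignment for this body, let $S_i$ be the set of values of the copies of $i$. The assignment satisfies the body exactly when $(S_1,\ldots,S_m)$ is an occurrence. Hence

$$n_{\Delta(C[k])}(U)=\sum_{(S_1,\ldots,S_m)}\ \prod_{i=1}^m \mathrm{surj}(k_i,|S_i|), \tag{1}$$

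where the sum is over the occurrences of $C$ in $U$, and $\mathrm{surj}(k,s)$ is the number of surjections from a $k$-set onto an $s$-set.

**Lemma 1.** *Let $V\cong C[b]$ be a view and $\mathcal U$ a non-empty finite set of views. The following are equivalent.*

- *(a) $V$ is not covered by $\mathcal U$.*
- *(b) Some real vector $k$ with positive entries has $b^k>a^k$ for every size vector $a$ of an occurrence of $C$ in a member of $\mathcal U$.*
- *(c) Some safe body $F$ has $n_F(V)>n_F(U)$ for all $U\in\mathcal U$.*
- *(d) Some penalty function $P$ has $P(V)>P(U)$ for all $U\in\mathcal U$.*

*Proof.* (a)⇒(b). This is vacuous if there is no occurrence. Otherwise $\log b$, taken coordinatewise, lies outside the closed convex set $\mathrm{conv}\{\log a\}-\mathbb R_{\ge0}^m$. A strictly separating hyperplane gives $k$ with $k\cdot\log b>k\cdot\log a$ for all $a$. We have $k\ge0$ because the set is closed downwards. The finitely many strict inequalities survive a small increase in every $k_i$.

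(b)⇒(c). After perturbing and scaling, we may take the $k_i$ to be positive integers. Let $F=\Delta(C[Nk])$. Sending each copy of $i$ to any copy of $i$ in $V$ shows that $n_F(V)\ge b^{Nk}$. By (1), $n_F(U)\le\sum a^{Nk}$, summed over the occurrences in $U$. The number of terms does not depend on $N$, so the sum is below $b^{Nk}$ for large $N$.

(c)⇒(d) is immediate.

(d)⇒(a). We have $n_F(C[x])=\sum_h\prod_X x_{h(X)}$, where $h$ ranges over the assignments satisfying $F$ in $C$ and $X$ over the variables of $F$. So $P(C[x])$ is a polynomial in $x$ with non-negative coefficients. Suppose that $V$ is covered. By the weighted AM–GM inequality, every monomial satisfies

$$b^k\le\prod_j\big((a^j)^k\big)^{\lambda_j}\le\sum_j\lambda_j(a^j)^k.$$

Thus $P(V)\le\sum_j\lambda_jP(C[a^j])\le\max_{U\in\mathcal U}P(U)$, contradicting (d). ∎

**Proof of Theorem 1.** Say that a function $P$ *orders* $R$ if $P(U)<P(V)$ for all $(U,V)\in R$. If a hypothesis with level costs $P_l$ realises $R$, then $\sum_lK^lP_l$ orders $R$ for large $K$.

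Conversely, if $w\in M_w$ is positive and $P$ is a penalty function, then $wP$ is obtained at level 0 by repeating constraints. If $M_w$ also contains some $-w'<0$, then $ww'P$ is obtained for every integer combination $P$ of counts. So in part 1, $R$ is realisable exactly when a penalty function orders it. In part 2, it is realisable exactly when a rational combination of counts orders it.

*Part 1.* Let $P$ order $R$, and let $\emptyset\ne R'\subseteq R$. Choose $(U,V)\in R'$ with $P(V)$ maximal. Then $P(V)>P(U')$ for all $U'\in\mathit{first}(R')$. By Lemma 1, $V$ is not covered by $\mathit{first}(R')$.

For the converse we use induction on $|R|$, taking $P=0$ for the empty set. Let $R$ be non-empty and satisfy the condition. By Lemma 1, there is a body $F$ whose largest count $\mu$ on the second components of $R$ exceeds all its counts on $\mathit{first}(R)$. Let $R_0$ consist of the pairs $(U,V)\in R$ with $n_F(V)<\mu$. This is a proper subset of $R$, so some penalty function $P_0$ orders it.

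Choose an integer $K$ above all values of $P_0$ on the views in $R$. Then choose $N\ge1$ with $K(\mu-1)^N<\mu^N$, and put

$$P=\mu^NP_0+K\,n_F^N.$$

For every $(U,V)\in R$ we have $P(U)<\mu^N(P_0(U)+1)$. If the pair is in $R_0$, this bound is at most $\mu^NP_0(V)\le P(V)$. Otherwise it is at most $\mu^NK\le P(V)$. So $P$ orders $R$.

*Part 2.* Isomorphic views have the same counts, so the condition is necessary.

For sufficiency, we first show that counts separate non-isomorphic views. Suppose that $|V|\ge|U|$ and that $V\cong C[b]$ is covered by $\{U\}$. By AM–GM,

$$|V|=\sum_ib_i\le\sum_i\prod_j(a^j_i)^{\lambda_j}\le\sum_j\lambda_j\sum_ia^j_i\le|U|.$$

Equality holds throughout, so $a^j=b$ whenever $\lambda_j>0$. Then $U$ contains an induced copy of $V$, and $U\cong V$. By Lemma 1, any two non-isomorphic views therefore differ in some count.

Counts are closed under products. By Lagrange interpolation, every rational-valued function on finitely many isomorphism types is thus a rational combination of counts. If there is no cycle, apply this to a topological numbering of the types. ∎

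**Proof of Corollary 1.** Without twins, $b=(1,\ldots,1)$. So $V$ is covered by $\mathcal U$ exactly when it is isomorphic to an induced substructure of some member of $\mathcal U$. Draw an edge from $(U,V)$ to $(U',V')$ when $V$ embeds in $U'$ in this sense. The condition of Theorem 1 fails exactly when, in some non-empty set of pairs, every pair has an edge into the set. This is equivalent to the existence of a cycle. ∎

## Appendix B: Proofs for Section 4

**Proof of Theorem 2.** Fix a comparison set $R$. Let $\nu(F)$ be the vector of counts of a body $F$ on the interpretations in $R$. Split the matches of $F$ according to the truth values of all $\sigma$-atoms over its variables. This writes $\nu(F)$ as a sum of vectors $\nu(\Delta(C[k]))$, with $C$ a shape and all $k_i\ge1$. By (1), only shapes with at most $d$ elements contribute.

Suppose that the task has inequality. Each set $S_i$ of an occurrence is then a singleton, because $\mathtt{neq}(u,u')$ and $\mathtt{neq}(u,u)$ must agree for $u,u'\in S_i$. So $\nu(\Delta(C[k]))=\nu(\Delta(C))$ by (1). Every learned constraint can therefore be replaced by constraints of the same weight and level with at most $d$ variables.

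Suppose instead that $M_w$ is mixed. For $k\ge1$ and $1\le s\le d$,

$$\mathrm{surj}(k,s)=\sum_{j=1}^s(-1)^{s-j}\binom sj j^k.$$

By (1), as a function of each $k_i$, the vector $\nu(\Delta(C[k]))$ satisfies the linear recurrence with characteristic polynomial $\prod_{j=1}^d(t-j)$. This polynomial is monic with integer coefficients. So the vector is an integer combination of those with all $k_i\le d$. The finite sums of members of a mixed $M_w$ form a subgroup of $\mathbb Z$. Every learned constraint can therefore be replaced, without changing any cost on $R$, by constraints with at most $d^2$ variables.

In both cases finitely many bodies remain. Introduce an unknown in $\mathbb N$ for the number of copies of each body with each weight and level. All costs are affine functions of these unknowns, with constant terms supplied by $B$. Realisability of $R$ is then a sentence of Presburger arithmetic, which is decidable. Proposition 1 completes the proof. ∎

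**Proof of Theorem 3.** By reversing the orderings if necessary, assume that the non-zero weights are positive.

*Reduction to* LOGSING. Algorithm 1 is correct. If $R$ meets the condition of Theorem 1, the loop empties it. If a subset $R'$ violates the condition, no pair of $R'$ can be the first of them to be removed, because covering is monotone in $\mathcal U$.

By Lemma 1(b), a covering test asks whether the system

$$k_i\log2>0\quad\text{for all } i,\qquad \sum_ik_i\log(b_i/a_i)>0\quad\text{for all size vectors } a$$

is solvable. Write it as $Gk>0$. Gordan's theorem (see Schrijver 1986) states that this system is unsolvable exactly when some non-trivial non-negative combination of the rows of $G$ is zero.

Such a combination with minimal support is supported on a minimal linearly dependent set of rows. The dependence of such a set is unique up to scaling, and by Cramer's rule its coefficients are signed minors of $G$. So the signs of the minors of $G$ determine the answer. The oracle tells us which minors are zero, and numerical approximation finds the signs of the others.

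*Reduction from* LOGSING. Let $L=(\log q_{ij})$ be an $n\times n$ matrix. It is non-singular if and only if, for every $\varepsilon\in\{-1,1\}^n$, some real $y$ has $\varepsilon_j(Ly)_j>0$ for all $j$. Indeed, if $L$ is non-singular we can solve $Ly=\varepsilon$. If $\mu^TL=0$ with $\mu\ne0$, then no $y$ exists for an $\varepsilon$ that agrees in sign with the non-zero entries of $\mu$.

Fix $\varepsilon$, and write $y$ as a difference of two vectors with positive entries. The condition becomes

$$\sum_{i=1}^{2n}k_i\log r_{ji}>0\quad(1\le j\le n),\qquad k_1,\ldots,k_{2n}>0,$$

where $r_{ji}=q_{ji}^{\varepsilon_j}$ and $r_{j,n+i}=q_{ji}^{-\varepsilon_j}$ for $i\le n$. Choose a positive integer $N$ such that all $a^j_i=N/r_{ji}$ are integers, and let $b=(N,\ldots,N)$. Form the timetable task with $2n$ courses and the orderings $\langle A_{a^j},A_b\rangle$.

The shape of $A_b$ has one element for each course. Its occurrences in $A_{a^j}$ have size vectors at most $a^j$, and $a^j$ itself is attained. By Theorem 1 and Lemma 1, the task is satisfiable exactly when the displayed system is solvable. So $L$ is non-singular if and only if all $2^n$ tasks are satisfiable. ∎

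## Appendix C: Proof of Theorem 4

Negating all weights, including those in $B$, and reversing all orderings preserves satisfiability. We may therefore assume that $M_w\subseteq\mathbb N$. Let $w$ be its least positive member. A polynomial with coefficients in $\mathbb N$ is *heavy* if each of its non-zero coefficients is at least $w$.

### C.1 From computations to equations between values

**Lemma 2.** *There are positive integers $a_r,a'_r$ and natural numbers $b_r,b'_r$ for $1\le r\le\rho$, and a number $q$, with the following property. In the graph on $\mathbb N$ with edges*

$$a_ri+b_r\ \longrightarrow\ a'_ri+b'_r\qquad(i\in\mathbb N,\ 1\le r\le\rho),$$

*the set of vertices $p$ from which $q$ is reachable is r.e.-complete.*

*Proof.* Take a register machine with an r.e.-complete halting problem (Minsky 1967). Let its states be $0,\ldots,K-1$, and let it empty its registers before entering the halting state 0. Assign a different prime $\pi$ to each register. Code the configuration with state $j$ and contents $n_\pi$ by $K\prod_\pi\pi^{n_\pi}+j$. A transition from state $j$ to state $j'$ gives the following edges:

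- for an increment, $Ki+j\to K\pi i+j'$;
- for a decrement, $K\pi i+j\to Ki+j'$;
- for a successful zero test, $K\pi i+Ke+j\to K\pi i+Ke+j'$ for each $0<e<\pi$.

The only edge leaving the code of a configuration leads to the code of its successor. Take $q=K$. ∎

We fix this graph, and call $p$ *halting* if $q$ is reachable from it.

**Lemma 3.** *Let $\beta\ge3$ be an integer and $S,S'\in\mathbb N[x]$, with all coefficients of $S'$ below $\beta$. If $S(\beta)=S'(\beta)$ and $S(2)=S'(2)$, then $S=S'$.*

*Proof.* While $S$ has a coefficient of at least $\beta$, replace a summand $\beta x^i$ by $x^{i+1}$. Each step preserves the value at $\beta$ and strictly lowers the value at 2, so the process stops. By uniqueness of expansions in base $\beta$, it stops at $S'$. Since $S(2)=S'(2)$, no step was taken. ∎

Put $\beta=w(\rho^2+1)+1$. Given $p$, consider the following equations in $Z,Q_0,\ldots,Q_\rho\in\mathbb N[x]$:

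$$Z(1)=w, \tag{2}$$

$$(a-1)\sum_{r=0}^\rho Q_r(a)+\rho w=\rho Z(a)\qquad\text{for } a\in\{2,\beta\}, \tag{3}$$

$$w\beta^q+\sum_{r=1}^\rho\beta^{b_r}Q_r(\beta^{a_r})=w\beta^p+\sum_{r=1}^\rho\beta^{b'_r}Q_r(\beta^{a'_r}). \tag{4}$$

**Lemma 4.** *If (2)–(4) have a solution in heavy polynomials, then $p$ is halting. If $p$ is halting, they have a solution with all coefficients divisible by $w$.*

*Proof.* In a heavy solution, (2) gives $Z=wx^n$ for some $n\ge0$. By (3), the polynomial $\sum_rQ_r$ agrees with $\rho w\sum_{i<n}x^i$ at 2 and at $\beta$. By Lemma 3 the two are equal, so every coefficient of every $Q_r$ is at most $\rho w$.

Both sides of

$$wx^q+\sum_{r=1}^\rho x^{b_r}Q_r(x^{a_r})=wx^p+\sum_{r=1}^\rho x^{b'_r}Q_r(x^{a'_r}) \tag{5}$$

therefore have coefficients at most $w+\rho^2w<\beta$. They agree at $\beta$ by (4), so (5) is an identity.

Place on the edge with parameters $(r,i)$ a flow equal to the coefficient of $x^i$ in $Q_r$. This flow has finite support. Identity (5) says that at every vertex $j$,

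$$\mathrm{out}(j)+w\,[j=q]=\mathrm{in}(j)+w\,[j=p].$$

Sum this over the set of vertices reachable from $p$. No edge leaves that set, so its total outflow is at most its total inflow. The set contains $p$, and hence it contains $q$.

Conversely, take a path from $p$ to $q$ without repeated vertices. For $r\ge1$, let $Q_r$ be the sum of $wx^i$ over the edges $(r,i)$ of the path. Then (5) holds. Choose $n$ above all exponents used, and put $Z=wx^n$ and

$$Q_0=\rho w\sum_{i<n}x^i-\sum_{r\ge1}Q_r.$$

The coefficients of $Q_0$ are non-negative multiples of $w$, and (2)–(4) hold. ∎

We next rewrite the equations so that each compares a sum at a single argument with a common unit $u$.

**Lemma 5.** *There is a number $h$, independent of $p$, such that from $p$ we can compute a finite system of equations*

$$\sum_{j=1}^h\alpha_jY_j(a)=\kappa u+w\gamma \tag{6}$$

*in unknowns $Y_1,\ldots,Y_h\in\mathbb N[x]$ and $u\in\mathbb N$. Each equation has its own vector $\alpha\in\mathbb N^h$ and positive integers $a,\kappa,\gamma$. One of the equations is $\sum_jY_j(1)=2hu+w$. Moreover:*

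1. *If the system has a solution with all $Y_j$ heavy, then $p$ is halting.*
2. *If $p$ is halting, it has a solution with all coefficients divisible by $w$ and $u=w2^n$ for some $n$.*

*Proof.* Start with (2)–(4). For each occurrence of a value $Y(a)$ of an unknown polynomial, introduce a new unknown polynomial $N$, called a *register*. Replace the occurrence by $N(1)$, and add the equation $Y(a)=N(a)$.

Every equation now has the form $L+w\gamma=L'+w\gamma'$. Here $\gamma,\gamma'\in\mathbb N$, and $L,L'$ are combinations, with natural coefficients, of values at one argument $a$. For each equation take a fresh unknown polynomial $G$, and replace the equation by

$$L+G(a)=u+w(\gamma'+1),\qquad L'+G(a)=u+w(\gamma+1).$$

Add one further register, and require that the values of all registers sum to $u+w$, both at 1 and at 2. Finally, add one further unknown polynomial. Let $Y_1,\ldots,Y_h$ be all the unknown polynomials, and require $\sum_jY_j(1)=2hu+w$.

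In any solution, the sum of the registers has the same value at 1 and at 2, so every register is constant. Subtracting the paired equations then recovers (2)–(4). Part 1 follows from Lemma 4.

For part 2, take the solution from Lemma 4 and give each register of the first step its intended constant value. Choose $u=w2^n$ large. Each $G$, and the further register, can then be set to a constant in $w\mathbb N$ that satisfies its equations. For large $u$, every unknown except the last has value at most $2u$ at 1. The last can therefore be set to a constant in $w\mathbb N$ that satisfies the final equation. ∎

### C.2 From equations to comparisons

**Lemma 6.** *Let $m_0=h+4$. From $p$ we can compute finitely many conditions on a polynomial $P$ in $m_0$ variables, each of the form $P(\xi)<P(\xi')$ or $P(\xi)\le2w$ with $\xi,\xi'\in\mathbb N^{m_0}$. For polynomials with natural coefficients and no constant term, the following hold.*

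1. *If a heavy $P$ meets the conditions, then $p$ is halting.*
2. *If $p$ is halting, some $P$ with all coefficients in $\{0,w\}$ meets them.*
3. *If $P$ meets them with $<$ replaced by $\le$ and $2w$ replaced by $0$, then $P$ vanishes at every point they mention.*

*Proof.* Name the variables $z,s,t,x,y_1,\ldots,y_h$, and write

$$f(z,s,t)=P(z,s,t,0,\mathbf 0),\qquad g(x,y)=P(0,0,2,x,y).$$

Here $\mathbf 0$, $\mathbf 1$ and $\mathbf 3$ denote constant vectors of length $h$. The first group of conditions is

$$\begin{gathered}f(0,0,0)<f(1,0,0),\qquad f(0,0,1)<f(0,1,1),\\ f(2,0,0)\le2w,\qquad f(0,2,1)\le2w,\qquad f(1,1,1)\le2w.\end{gathered} \tag{7}$$

The second group is

$$g(1,\mathbf 0)<f(1,0,2),\qquad f(0,2h,2)<g(1,\mathbf 1),\qquad g(1,\mathbf 3)<f(4,6h,2). \tag{8}$$

The third group contains, for each equation (6), the two conditions

$$f(w\gamma-1,\,w\kappa,\,2)<g(a,\,w\alpha)<f(w\gamma+1,\,w\kappa,\,2). \tag{9}$$

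*Part 1.* The two strict conditions of (7) give $f$ terms $cz^i$ and $c's^jt^n$, with $i,j\ge1$ and $c,c'\ge w$. The next two force $i=j=1$ and $c=c'=w$. The last excludes all other terms. So $f=wz+wst^n$, and

$$f(z,s,2)=wz+su,\qquad\text{where } u=w2^n.$$

The polynomial $g$ is heavy. By (8), $g(1,\mathbf 0)<w$, so every term of $g$ contains some $y_j$. The other two conditions of (8) give

$$g(1,\mathbf 3)-3g(1,\mathbf 1)<(4w+6hu)-6hu=4w.$$

A term of total degree 1 in the $y_j$ contributes 0 to the left side. A term of total degree $e\ge2$ in them contributes at least $w(3^e-3)\ge6w$. Hence $g=\sum_jy_jY_j(x)$ for heavy polynomials $Y_j$.

After division by $w$, condition (9) reads

$$\kappa u+w\gamma-1<\sum_j\alpha_jY_j(a)<\kappa u+w\gamma+1.$$

All quantities are integers, so (6) holds. By Lemma 5, $p$ is halting.

*Part 2.* Take the solution from part 2 of Lemma 5. Write each coefficient of $Y_j$ as a sum of distinct numbers $w2^i$, and replace each $2^i$ by $t^i$. This gives $\widehat Y_j(x,t)$ with coefficients in $\{0,w\}$ and $\widehat Y_j(x,2)=Y_j(x)$. Put

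$$P=wz+wst^n+\sum_jy_j\widehat Y_j(x,t).$$

Conditions (7) are immediate, and (9) follows from (6). Conditions (8) hold because $g(1,\mathbf 0)=0$, $g(1,\mathbf 1)=2hu+w$ and $g(1,\mathbf 3)=6hu+3w$.

*Part 3.* The condition $f(1,1,1)\le0$ forces $f=0$. Every value of $g$ mentioned, other than $g(1,\mathbf 1)$, is bounded above by a value of $f$. Finally, $g(1,\mathbf 1)\le g(1,\mathbf 3)$. ∎

### C.3 From comparisons to learning tasks

**Proof of Theorem 4, part 2.** Let $\Xi$ be the set of points mentioned in Lemma 6. Take the timetable task for $\Xi$, and add one more atom $\mathtt{ref}$ to the head of its choice rule. This gives one more answer set $A_{\mathtt{ref}}$, with no interviews, which we also make a full positive example. Add to $B$ the weak constraint

$${:\sim}\ \mathtt{ref}.\ [(2w+1)@0,\ o],$$

where $o$ is a fresh constant. For each condition $P(\xi)<P(\xi')$, include the ordering $\langle A_\xi,A_{\xi'}\rangle$. For each condition $P(\xi)\le2w$, include $\langle A_\xi,A_{\mathtt{ref}}\rangle$. We show that the task is satisfiable exactly when $p$ is halting.

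Let $H$ be any hypothesis, and call $i$ the *kind* of the constant $c_{i,j}$. By safety, variables take only values in the view. Whether such an assignment satisfies a body depends only on the kinds of its values. A tuple lists the values of all variables of its constraint. So whether $H$ produces a given tuple over the view depends only on its weight, its level, its tag if any, and its sequence of kinds.

The number of tuples in $A_\xi$ with a given sequence of kinds is a monomial in $\xi$. Thus, with or without tags, $H$ contributes $e_l+P_l(\xi)$ to $A_\xi$ at level $l$, and $e_l$ to $A_{\mathtt{ref}}$. Here $e_l$ is a constant and $P_l$ is a heavy polynomial without constant term.

Suppose that $H$ is a solution. We show by downward induction that $P_l$ vanishes on $\Xi$ for every $l>0$. If all answer sets tie above level $l$, then the orderings hold as weak inequalities at level $l$. Part 3 of Lemma 6 then shows that all answer sets also tie at level $l$. So every ordering is decided at level 0. Hence $P_0$ meets the conditions of Lemma 6, and $p$ is halting.

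Conversely, let $p$ be halting and take $P$ from part 2 of Lemma 6. For each term $w\prod_i\xi_i^{k_i}$, form a constraint of weight $w$ and level 0. Its body has $k_i$ literals $\mathtt{course}_i(X)$ for each $i$, all with different variables. Different terms produce tuples with different multisets of kinds, so no tuple is shared. The resulting hypothesis contributes $P(\xi)$ to $A_\xi$ and 0 to $A_{\mathtt{ref}}$, and is therefore a solution.

For the bias $M_o=\{\mathtt{assign}(v,v)\}$, take new constants $o_1,\ldots,o_{m_0}$. Add the facts $\mathtt{assign}(o_i,o_j)$ for $i\le j$, and replace each atom $\mathtt{course}_i(c_{i,j})$ by $\mathtt{assign}(c_{i,j},o_i)$. Give each $o_i$ a kind of its own. The truth of an atom over the view again depends only on the kinds of its arguments. So, as above, a solution implies that $p$ is halting.

For the converse, modify each constraint constructed above. Replace $\mathtt{course}_i(X)$ by the two literals $\mathtt{assign}(X,O_i)$ and $\mathtt{not}\ \mathtt{assign}(X,X)$. Add $\mathtt{assign}(O_i,O_j)$ for $i\le j$, and $\mathtt{not}\ \mathtt{assign}(O_j,O_i)$ for $i<j$. The added literals force $O_i=o_i$ for every $i$. Each $X$ then ranges over the same constants as before, so the costs are unchanged. ∎

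**Proof of Theorem 4, part 1.** Consider untagged timetable tasks with one level. Every body contains a variable, so the cost of $A_\xi$ is $P(\xi)$ for a heavy polynomial $P$ without constant term. Every cost lies in the set $\Gamma$ of finite sums of members of $M_w$. It remains to express the conditions $P(\xi)\le2w$ by orderings.

Add two courses, and let $\varphi$ and $\psi$ be the restrictions of $P$ to their axes. There is only one sequence of kinds of length $j$ that uses a single given course. So, in the absence of tags, each coefficient of $\varphi$ and $\psi$ is a sum of distinct members of $M_w$. Conversely, every pair of such polynomials without constant terms is obtained from constraints that each mention just one of the two courses.

Add the conditions

$$\psi(2)<\varphi(1),\qquad\varphi(2)<\psi(16). \tag{10}$$

Let $K$ be the sum of the members of $M_w$. Under (10), $\varphi$ is non-zero and $\varphi(1)\le K\deg\varphi$. Hence

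$$2^{\varphi(1)/K}\le2^{\deg\varphi}\le\varphi(2)<\psi(16)\le\psi(2)^4<\varphi(1)^4.$$

So among the pairs satisfying (10), the value $\varphi(1)$ has a maximum $\tau$, which depends only on $M_w$. The pair $\varphi=w(x+x^2+x^3)$, $\psi=wx$ satisfies (10), so $\tau\ge3w$.

Let $\tau_1<\cdots<\tau_n=\tau$ be the members of $\Gamma$ in the interval $(2w,\tau]$. Add $n-1$ further courses, with unit vectors $\eta_1,\ldots,\eta_{n-1}$, and let $\eta_n$ be the unit vector on the axis of $\varphi$. Extend the points of Lemma 6 by zeros. Add the conditions

$$P(\eta_1)<P(\eta_2)<\cdots<P(\eta_n),$$

and replace each condition $P(\xi)\le2w$ by $P(\xi)<P(\eta_1)$. All conditions are now orderings. They define a timetable task with $m=m_0+n+1$ courses, a number independent of $p$.

Suppose that this task has a solution, and that $P(\xi)>2w$ for one of the replaced conditions. Then $P(\xi),P(\eta_1),\ldots,P(\eta_n)$ are $n+1$ distinct members of $\Gamma$ in $(2w,\tau]$, which is impossible. So the restriction of $P$ to the first $m_0$ variables meets the conditions of Lemma 6, and $p$ is halting.

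Conversely, let $p$ be halting, and take the hypothesis over unary predicates constructed for part 2. Add constraints giving a pair $\varphi,\psi$ that satisfies (10) with $\varphi(1)=\tau$. For each $i<n$, write $\tau_i=w_1+\cdots+w_k$ with $w_j\in M_w$. For each $j\le k$, add a constraint of weight $w_j$ whose body has $j$ positive literals of the course of $\eta_i$, with different variables. Then $P(\eta_i)=\tau_i$ for all $i$. The new constraints do not fire at the old points, and the old constraints do not fire at the new points. Since $\tau_1>2w$, all orderings are respected.

Unused courses affect none of the constructions, so this $m$ serves for both parts. Each reduction is computable from $p$, and Lemma 2 gives r.e.-completeness. ∎
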